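# One Sweep Is Enough: A Short Proof of the Three-Column Theorem for Offline Grid-Based Storage and Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled loads enter a rectangular grid through one open side in a known order and, once all are stored, leave in another known order. Geft, Bekris, and Yu proved that a grid with at least two rows can serve every such pair of orders without rearrangement, even at full capacity, exactly when its open side is at least three cells wide. Their construction combines a three-column procedure, two cases for completing it, and a separate procedure for further columns. We give a simpler proof that sweeps the grid once and makes one comparison per row. The sweep runs in linear time and treats all widths of at least three, and all occupancies, alike. The same principle also shortens the verification of their algorithm for limited lookahead.

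## I. Introduction

Warehouses and automated garages save floor space by storing loads without aisles between them. The price is that a load may be blocked when its turn comes to leave, so that others must be moved first. Geft, Bekris, and Yu [1] showed that this price need not be paid if the arrival and departure orders are known, all arrivals precede all departures, and the grid has at least three columns. This paper asks how little is needed to prove their theorem.

The task is to arrange $n \le rc$ loads in a grid with $r$ rows and $c$ columns that is open along its front row (formal definitions follow in Section III). It suffices to give every load behind the front row a neighbor that departs earlier and a neighbor that arrives later.

The construction in [1] grows three columns at rates that depend on the input. It must therefore branch on which column reaches the back wall first, and six kinds of placement have to be checked. Further columns need another argument.

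**Contributions.** We grow the arrangement by rows instead. Adjacent columns take their loads from different orders. When a row is swept from end to end, each load is then served by the load in front of it and by its predecessor in the sweep. Only the first load of a row lacks a predecessor. The new idea is to decide where a row begins *one cell before the previous row ends* (Fig. 1).

- For known sequences, $c \ge 3$, and $n \le rc$, one sweep finds an arrangement that needs no relocations, in $O(n)$ time (Theorem 1). It never consults $r$, has no completion stage, and does not reduce wide grids to narrow ones. With a known counterexample for $c \le 2$, this proves the characterization of [1] for all $r \ge 2$ (Theorem 2).
- For $c \ge 3$ and a known departure order, [1] also shows that a lookahead of $3r-1$ arrivals and column-adjacent paths suffice. We reprove this refinement (Theorem 3). The algorithm there is theirs, and only the shorter verification is new.

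```
            loads         step filled     sweep
row 3      6  8  5          8  7  6        <--
row 2      2  7  4          3  3  5        -->
row 1      1  9  3          1  2  4        -->     (front)
list       D  D' D
```

**Fig. 1.** Algorithm 1 for arrivals $A=(3,1,6,2,8,5,4,7,9)$ and departures $D=(1,\dots,9)$. The reverse of $A$ is $D'=(9,7,4,5,8,2,6,1,3)$. With one cell left in row 1, the first unassigned loads of $D$ and $D'$ are 2 and 7, and they start row 2 together. With one cell left in row 2, both lists offer 4, so the sweep turns around.

## II. Related Work

The closest work is [1], which introduced the model and proved the theorems revisited here. We know of no other proof that three columns suffice. Three ingredients of our proof come from [1]:

- reversing the arrival order;
- checking an arrangement through local adjacencies;
- comparing the first unassigned loads of the two orders, and placing them side by side when they differ.

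When these two loads coincide, [1] sends the load to a reserved third column, which is why the columns grow unevenly. Our sweep changes direction instead.

Geft, Zhang, Yu, and Bekris [2] allow bounded perturbations of the departure order and use the theorem of [1] as a black box. Their heuristic solver fills pairs of adjacent columns from the two orders, but may report failure. Our Observation 1 and its proof are the unperturbed case of their lower bound [2, Theorem 3]. Zhang, Geft, Yu, and Bekris [3] take relocation-free arrangements as input and execute them with several robots.

Letting agents take turns choosing their favorite remaining item is known in fair division as a picking sequence [4]. Here the columns play the role of the agents. No result of [1]–[4] is assumed below.

## III. Problem Definition, Notation, Terminology

We use the model of [1]. The storage area has $r$ rows, numbered from the open *front* row to the back, and columns $C_1,\dots,C_c$, numbered from left to right. There are $n \le rc$ loads. An *arrangement* assigns them to distinct cells. Two cells, or the loads assigned to them, are *adjacent* if the cells share a side.

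A load moves between adjacent cells and may enter only empty ones. It is *stored* along a path from the front row to its cell and *retrieved* along a path from its cell to the front row. Moving a stored load to another cell is a *relocation*.

**Problem.** Given an arrival sequence $A$ and a departure sequence $D$, store all loads in the order $A$ and then retrieve them in the order $D$, with no relocations. We label the loads so that $D=(1,\dots,n)$.

In the *offline* setting both sequences are known. With *lookahead* $\ell$, the sequence $D$ is known but only the next $\ell$ arrivals are visible. A path is *column-adjacent* if it runs straight from the front row along one column and then takes at most one sideways step. Running times refer to computing the arrangement.

## IV. The Offline Setting

We first dispose of narrow grids.

**Observation 1** ([1], [2]). *If $r \ge 2$ and $c \le 2$, some instance with $n=rc$ requires a relocation.*

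*Proof.* Let $n$ arrive last and, if $c=2$, let load 2 arrive just before it. Suppose no load is relocated. The grid is full just after $n$ enters and just before 1 leaves, so both loads lie in the front row. This is impossible for $c=1$.

For $c=2$ we have $n \ge 4$, so load 2 lies behind the front row. When it arrives, the only empty cell besides its own is that of $n$. When it departs, the only empty cell is that of 1. Its cell must therefore be adjacent to both front cells, and no cell behind the front row is. ∎

Let $D'$ be the reverse of $A$. We call $D$ and $D'$ the two *lists*.

**Observation 2** ([1]). *An arrangement needs no relocations if, for each of the two lists, every load behind the front row is adjacent to a load that precedes it in that list.*

*Proof.* Fix a list and a load $v$. Starting at $v$, keep stepping to an adjacent load that is earlier in the list, until the front row is reached. All loads on this path other than $v$ precede $v$. For the list $D$, they have left by the time $v$ departs. For the list $D'$, they have yet to arrive when $v$ does, so $v$ can enter along the reversed path. ∎

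We now plan the arrangement, before any load moves. The *head* of a list is its first load that has not yet been assigned a cell. Thus:

> **(H)** A load that is the head of a list when it is assigned precedes, in that list, every other load assigned at the same time or later.

Give the list $D$ to the odd columns and the list $D'$ to the even columns. To *fill* a cell is to assign to it the current head of its column's list.

**Algorithm 1** (for $c \ge 3$). Take the rows from front to back and sweep each from one end to the other, filling its cells. Sweep the front row from left to right. Whenever the sweep comes to the last cell of a row, compare the two heads before filling it.

- **Equal heads.** Fill the cell, and sweep the next row in the opposite direction.
- **Distinct heads.** Postpone the cell, and sweep the next row in the same direction. Fill the first two cells of that row simultaneously, then fill the postponed cell, and then resume the sweep.

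Stop as soon as every load is assigned.

**Theorem 1.** *In the offline setting with $c \ge 3$ and $n \le rc$, Algorithm 1 finds, in $O(n)$ time, an arrangement that needs no relocations.*

*Proof.* Two cells filled simultaneously lie in adjacent columns, so they receive the two distinct heads. Since $c \ge 3$, neither lies behind the postponed cell. Hence every column is filled from front to back. The comparison in row $i$ takes place with $ic-1$ loads assigned, and under either rule row $i+1$ is used only if at least two loads remain. Then $ic<n\le rc$, so row $i+1$ exists.

We check Observation 2 using (H). Let $v$ be a load behind the front row, let $S$ be the list of its column, and let $T$ be the other list. The load in front of $v$ precedes $v$ in $S$. If $v$ is not first in the sweep of its row, its predecessor in that sweep lies in a column with list $T$ and was assigned no later than $v$, so it precedes $v$ in $T$.

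If $v$ is first in its row, consider the comparison that started the row. After equal heads, the load in front of $v$ was the head of both lists. After distinct heads, the load beside $v$ was the head of $T$ and was assigned together with $v$. Either way, that neighbor precedes $v$ in $T$.

For the running time, keep one pointer in each list and advance it past assigned loads. ∎

Theorem 1 and Observation 1 together give the characterization.

**Theorem 2** ([1]). *Let $r \ge 2$. Every offline instance with at most $rc$ loads on an $r \times c$ grid can be solved without relocations if and only if $c \ge 3$.*

**Remark.** The proof also gives short paths. For the list $S$, load $v$ travels straight along its own column. For the list $T$, it steps sideways into a column with list $T$ and goes straight to the front. If the sweep turned around just before $v$, it first takes one step toward the front. Every path is therefore at most one step longer than the distance from its cell to the front row. A path of the last kind can have two turns, so it need not be column-adjacent. The next section obtains that further property.

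## V. Online Setting with Lookahead

The algorithm in this section is that of [1, Theorems 1 and 3]. Principle (H) lets us state its two completion cases as one rule and check all of its three-column paths at once.

**Theorem 3** ([1]). *Let $c \ge 3$ and $n \le rc$. With $D$ known and lookahead $3r-1$, all loads can be stored and retrieved without relocations along column-adjacent paths. The arrangement is computed in $O(n\log(r+1))$ time.*

*Proof.* While more than $3r$ loads have yet to arrive, assign the next $r$ to the rightmost empty column, in departure order from front to back. They enter through the empty column to their left and leave straight along their own. A $j$-th such batch occurs only if $n-(j-1)r>3r$, which implies $j \le c-3$. So $C_1,C_2,C_3$ stay empty, and from now on we consider only these three columns.

At most $3r$ loads remain. All but at most one are visible, so their arrival order is known. Restrict both lists to these loads, and fill each column from the front, in the following order, until the loads run out.

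1. While no column is full, fill one cell in each of $C_1$ and $C_2$ simultaneously if the heads are distinct, and one cell in $C_3$ if they are equal.
2. Afterwards, repeatedly fill a cell in a non-full column that is next to a full one.

Fix a load $v$ in row $i$ and one of the lists. We need a column, equal or adjacent to that of $v$, whose first $i$ cells all received heads of this list no later than $v$ was assigned. By (H), the loads other than $v$ in these cells then precede $v$ in the list, so the cells provide a clear column-adjacent path.

For the list of $v$'s own column, take that column. For the other list, take the partner's column if $v$ was assigned in a pair, $C_3$ itself if $v$ was assigned to $C_3$ in step 1, and the full neighboring column if $v$ was assigned in step 2.

Sorting at most $n/r$ batches takes $O(n\log(r+1))$ time, and the rest takes $O(n)$. ∎

## VI. Discussion and Conclusion

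Once adjacent columns draw from different lists, the only difficulty in the offline problem is to start each row. A common head lets the next row start directly behind it, while two distinct heads can start it side by side. Holding back one cell keeps both options open until the heads have been compared. This also shows where the number three comes from: one column holds the postponed cell, and two more hold the pair.

The sweep reads the arrivals backwards, so it does not address the question, raised in [1], of whether a smaller lookahead suffices at full capacity.

## References

[1] T. Geft, K. Bekris, and J. Yu, "Fully packed and ready to go: High-density, rearrangement-free, grid-based storage and retrieval," arXiv:2505.22497, 2025. Also in *Proc. ICAPS*, vol. 36, doi:10.1609/icaps.v36i1.42817. Theorem numbers and comparisons refer to the arXiv version.

[2] T. Geft, W. Zhang, J. Yu, and K. Bekris, "Robust out-of-order retrieval for grid-based storage at maximum capacity," *Proc. AAAI*, vol. 40, 2026. arXiv:2601.19144.

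[3] W. Zhang, T. Geft, J. Yu, and K. Bekris, "Complete, scalable, and robust prioritized planning for multi-robot ordered storage and retrieval at maximum capacity," arXiv:2608.07734, 2026.

[4] S. Bouveret and J. Lang, "A general elicitation-free protocol for allocating indivisible goods," *Proc. IJCAI*, 2011.
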